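\documentclass[aps,pra,reprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Img}{Img}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dt}{\Delta t}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Identifiability of Controlled Open Quantum Systems from Partial Observations at Arbitrary Sampling Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sampled data are known to determine a driven Markovian master equation under a reachability condition, provided that the full state is measured and that all frequencies lie below the aliasing limit. We remove both provisos. We consider noise-free data from known preparations, observables and control Hamiltonians, with pulses that switch only at the sampling times and whose amplitudes range over an arbitrarily small interval. For every generator and every sampling interval we give a necessary and sufficient condition for identifiability among generators with Hermitian Kossakowski matrix. Among completely positive generators the condition remains sufficient, and we give the exact condition when the Kossakowski matrix is positive definite. We also characterize the experiments that identify all generators at once. For example, on $q$ qubits with two drives per qubit, $2(16^q-4^q)+1$ return probabilities to $|0\cdots0\rangle$, recorded at one final time after long random pulse sequences, determine every generator with no bound on its norm. The criterion persists for weak three-level pulses, and for on--off pulses with full tomography, outside a discrete set of sampling intervals. With fully controlling strong pulses, measured propagators and bounded dissipation per interval, the amplification of errors grows at most quadratically with the factor by which the aliasing limit is exceeded.
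\end{abstract}

\maketitle

\section{Introduction}

The noise of a quantum device is commonly modelled by a Gorini--Kossakowski--Sudarshan--Lindblad (GKSL) master equation \cite{GKS,Lindblad}, whose coefficients have to be inferred from experiments. These experiments are limited in two ways. Only a few states and observables may be available, and the controls and the readout run on a clock that may be slow compared with the dynamics. Whether such data can single out the master equation is a question of identifiability.

Both limitations are familiar in classical system theory. Partial observation leaves a similarity transformation undetermined \cite{Isidori}. Sampling leads to a matrix logarithm, which is in general not unique \cite{Culver}, and it can destroy controllability at resonant sampling intervals \cite{KHN,Sontag1986}. The usual remedies are a bound on the frequencies or an irregular clock \cite{Ding}. For bilinear systems, Sontag, Wang and Megretski \cite{SWM} showed that pulses of fixed amplitude and continuously varying width generically suffice for identification, and that this can fail when the widths are multiples of one sampling interval.

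For quantum systems observed in continuous time, Burgarth and Yuasa described the remaining ambiguity by a commutant in the closed case \cite{BY12} and by a similarity transformation in the open case \cite{BY14}. Leghtas \emph{et al.}\ \cite{Leghtas} proved local identifiability of a dipole operator from one population at one final time. Recent work classifies what can be learned under unknown preparation and measurement errors when single-qubit gates are trusted \cite{FST,XLC}. There are also efficient algorithms for learning general Lindbladians, which choose their evolution times according to the strength of the generator \cite{Ivashkov,ChenYu}. Hamiltonians can be learned with static fields \cite{Brahmachari}, or from evolution times that exceed a threshold but are otherwise adjustable \cite{Shin}.

The closest work is that of Parvaiz \emph{et al.}\ \cite{Parvaiz}, who treat a fixed clock. Their main theorem for driven systems (their Result~2) assumes full state tomography, on--off pulses, and the bound $|\mathrm{Im}\,\lambda|<\pi/\dt$ on the eigenvalues of the true and of all candidate generators. It states that the parameters are then identifiable among Hermitian Kossakowski matrices exactly when a bilinear reachability matrix has full rank. A general treatment of partial observations is left open there. A follow-up \cite{PMI} imposes positivity and computes competing aliases by polynomial optimization. We know of no exact criterion that allows partial observations and dispenses with the frequency bound.

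We give such a criterion for known preparations, observables and controls, and noise-free data. The key fact is that varying the \emph{amplitude} of the pulses, however slightly, makes them as informative as arbitrary inputs read out on the same clock. This holds for every generator and every sampling interval, resonant or not. It yields a necessary and sufficient condition for identifiability among Hermitian Kossakowski matrices, which is checked by linear algebra (Result~\ref{res:main}). For almost every drift Hamiltonian the condition does not depend on the sampling interval (Result~\ref{res:irr}). We then determine which experiments identify \emph{every} physical generator, and show that for them the number of expectation values needed is at most twice the number of parameters plus one (Result~\ref{res:univ}). Result~\ref{res:fixed} treats pulses with two or three levels, at nonresonant intervals and under further conditions stated there. It contains the criterion of Ref.~\cite{Parvaiz} as a special case.

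Section~\ref{sec:background} fixes the setting, and Sec.~\ref{sec:algebra} computes the algebra generated by the sampled propagators. Section~\ref{sec:ident} contains the identifiability results. In Sec.~\ref{sec:example} we apply them to the two-qubit model of Ref.~\cite{Parvaiz}. Section~\ref{sec:stability} gives a reconstruction without matrix logarithms, and an error bound for strong, fully controlling pulses.

\section{Background}\label{sec:background}

\subsection{Open quantum systems}

Let the Hilbert space have dimension $D\ge2$, put $n=D^2-1$, and let $F_1,\dots,F_n$ be an orthonormal basis of the traceless Hermitian matrices. The state obeys
\begin{equation}\label{eq:gksl}
\begin{aligned}
\dot\rho={}&-\im\Big[H_0+\sum_{k=1}^m u_k(t)H_k,\rho\Big]\\
&+\sum_{j,l=1}^n\gamma_{jl}\Big(F_j\rho F_l-\tfrac12\{F_lF_j,\rho\}\Big).
\end{aligned}
\end{equation}
The traceless control Hamiltonians $H_1,\dots,H_m$ are known. The unknowns are the coefficients of $H_0=\sum_j\theta_jF_j$ and the Hermitian Kossakowski matrix $\gamma$.

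We use the augmented coherence vector $x=(\Tr F_1\rho,\dots,\Tr F_n\rho,1)^\top$ in $V=\R^{n+1}$. Let $e=(0,\dots,0,1)^\top$, let $V_0=e^\perp$ be the traceless subspace, and let $\Pi_0=\id-ee^\top$. Equation~\eqref{eq:gksl} becomes
\begin{equation}
\dot x=\big(A+N(u)\big)x,\qquad N(u)=\sum_k u_kN_k .
\end{equation}
The matrix $N_k$ represents $-\im[H_k,\cdot\,]$. It is antisymmetric and satisfies $N_ke=0$. The map $(\theta,\gamma)\mapsto A$ is a linear bijection onto
\begin{equation}
\g=\{A\in\R^{(n+1)\times(n+1)}:e^\top A=0\},
\end{equation}
a space of dimension $r=D^4-D^2$ \cite{GKS,Parvaiz}. We therefore identify the parameters with $A$. We call any $A\in\g$ a \emph{generator}, and call it \emph{physical} if $\gamma\succeq0$. The generators with $\gamma\succ0$ form an open subset of $\g$.

\subsection{Elements of system identification}

The prepared states are the columns of a known matrix $B$, and there is at least one. The measured observables are the rows of a known matrix $C$, which always includes the row $e^\top$. The input is constant between sampling times and takes values in a set $\cU\subset\R^m$ of settings. With
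\begin{equation}
\Phi(u)=e^{(A+N(u))\dt},\qquad \Phi_0=\Phi(0),
\end{equation}
the \emph{samples} are the matrices
\begin{equation}\label{eq:samples}
C\,\Phi(u^{(L)})\cdots\Phi(u^{(1)})\,B,\qquad L\ge0,\quad u^{(j)}\in\cU .
\end{equation}
We write $\Phi_k(v)=e^{(A+vN_k)\dt}$ when only control $k$ is on. Except in Sec.~\ref{sec:fixed}, we assume \emph{variable-amplitude pulses}: for some $\alpha>0$, which may be arbitrarily small, $\cU$ contains $0$ and every setting in which one control is on with an amplitude in $[0,\alpha]$.

A generator is \emph{identifiable} if no other element of $\g$ has the same samples. It is \emph{locally identifiable} if no other element in some neighbourhood does. Primes denote quantities that belong to a competing generator $A'$.

We need the uniqueness of minimal realizations \cite{Isidori}. Suppose that the products of the $\Phi(u)$, applied to the columns of $B$, span $V$, and that no nonzero vector is annihilated by $C$ times every such product. If $A'$ has the same samples, then there is an invertible $T$ with
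\begin{equation}\label{eq:T}
T\Phi(u)=\Phi'(u)T\ \ (u\in\cU),\quad TB=B,\quad CT=C .
\end{equation}
Indeed, the Hankel array of the samples has rank $n+1$ and factors through $V$ in two ways, $\mathsf O\mathsf R=\mathsf O'\mathsf R'$. Hence $\mathsf R'=T\mathsf R$ and $\mathsf O=\mathsf O'T$ for an invertible $T$, and $\mathsf O\Phi(u)\mathsf R=\mathsf O'\Phi'(u)\mathsf R'$ gives \eqref{eq:T}.

\section{A Dynamical-Systems View of Sampled Open Quantum Systems}\label{sec:algebra}

In this section $A$ is any real square matrix and the $N_k$ are antisymmetric, so that the lemmas also apply to direct sums of systems. Norms are operator norms unless marked otherwise.

The first lemma recovers a control from two strong pulses. It follows from the standard strong-coupling (Zeno) estimate \cite{BFGY}; Appendix~\ref{ap:zeno} gives a proof.

\begin{lemma}\label{lem:zeno}
Let $\|A\|\le\Lambda$, $\|A+A^\top\|\le2\Gamma$ and $\kappa=e^{\Gamma\dt}$. There is a constant $c$, depending only on $N_k$, such that for $v>0$ and $s\ge0$
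\begin{equation}\label{eq:zeno}
\big\|\Phi_k(v)^{-1}\Phi_k(v+s)-e^{sN_k\dt}\big\|\le\frac{c\,\kappa^2\Lambda(1+\Lambda\dt)}{v}.
\end{equation}
\end{lemma}

Strong pulses need not be available to use this lemma. Since $\Phi_k(v)$ is analytic in $v$, a linear relation that holds for $v\in[0,\alpha]$ holds for all real $v$.

Define the unital real matrix algebras
\begin{equation}\label{eq:algebras}
\begin{aligned}
\cB&=\mathrm{alg}\{\ad_A^jN_k:\ j\ge0,\ 1\le k\le m\},\\
\cA&=\mathrm{alg}(\cB,\Phi_0),
\end{aligned}
\end{equation}
where $\ad_AX=[A,X]$. The algebra $\cB$ is the associative counterpart of the zero-time ideal of geometric control \cite{SJ}. Both algebras are invariant under $\ad_A$, and hence under conjugation by $e^{tA}$. Neither of them need contain $A$.

\begin{lemma}\label{lem:algebra}
Let $\cS_L$ be the span of the products of exactly $L$ propagators $\Phi(u)$, $u\in\cU$. For variable-amplitude pulses,
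\begin{equation}
\cS_L=\Phi_0^L\,\cB\qquad\text{for all }L\ge\dim\cA .
\end{equation}
In particular, the $\Phi(u)$ generate $\cA$.
\end{lemma}

\begin{proof}
Let $P(t)$ be the propagator of any bounded input. Then $e^{-tA}P(t)$ starts at $\id$ and solves a linear equation with coefficient $e^{-tA}N(u(t))e^{tA}\in\cB$. Therefore
\begin{equation}\label{eq:dyson}
P(L\dt)\in\Phi_0^L\cB ,
\end{equation}
and $\cS_L\subset\Phi_0^L\cB\subset\cA$.

Since $\Phi_0\cS_L\subset\cS_{L+1}$, the dimension of $\cS_L$ is nondecreasing, and $\cS_{L_0+1}=\Phi_0\cS_{L_0}$ for some $L_0<\dim\cA$. Multiplying on the right by $\cS_1$ shows that $\cS_{L+1}=\Phi_0\cS_L$ for all $L\ge L_0$. Comparing dimensions, also $\cS_{L+1}=\cS_L\Phi_0$. So $\cG=\Phi_0^{-L}\cS_L$ does not depend on $L\ge L_0$, contains $\id$, and satisfies $\Phi_0\cG=\cG\Phi_0$. It is an algebra, because $\cG\cG=\Phi_0^{-2L}\cS_{2L}=\cG$. Moreover $\cS_1\Phi_0^L\subset\cS_{L+1}$ gives $\cS_1\subset\Phi_0\cG$.

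By analyticity, $\Phi_k(v)\in\cS_1$ for all real $v$. A unital matrix algebra contains the inverses of its invertible elements, so $\Phi_k(v)^{-1}\Phi_k(v+s)\in\cG$. Letting $v\to\infty$ in \eqref{eq:zeno} and then differentiating at $s=0$, we obtain $N_k\in\cG$.

Finally, $A+N(u)$ commutes with its own exponential, so
\begin{equation}
[A,\Phi(u)]=-[N(u),\Phi(u)]\in\Phi_0\cG .
\end{equation}
The Leibniz rule gives $[A,\cS_L]\subset\Phi_0^L\cG$, that is, $[A,\cG]\subset\cG$. Hence $\cB\subset\cG$, which is the reverse inclusion.
\end{proof}

Apply Lemma~\ref{lem:algebra} and \eqref{eq:dyson} to $A\oplus A'$, with the difference of the two outputs. It follows that two generators with the same samples for weak clocked pulses have the same outputs at the sampling times for \emph{every} bounded input, however fast it varies.

\section{Identifiability of Open Quantum Systems}\label{sec:ident}

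\subsection{Main identifiability result}

The symmetries of the sampled dynamics that respect the trace form the space
\begin{equation}
\cZ=\{Z\in\g:\ [Z,W]=0\text{ for all }W\in\cA\}.
\end{equation}
It is closed under products and invariant under $\ad_A$. We consider five conditions.
\begin{enumerate}
\item[(i)] The span $R$ of $\cA\,\Img B$ is $V$.
\item[(ii)] The space $U=\{w:C\cA w=0\}$ is zero.
\item[(iii)] If $X$ commutes with every $N_k$, $XB=0$ and $CX=0$, then $X=0$.
\item[(iv)] Every $Z\in\cZ$ commutes with $A$.
\item[(v)] Every $Z\in\cZ$ has only real eigenvalues.
\end{enumerate}

\begin{result}[arbitrary observations and sampling]\label{res:main}
Let $A\in\g$, $\dt>0$, $B$, $C$ and the controls be arbitrary, with variable-amplitude pulses.

(a) $A$ is locally identifiable if and only if (i)--(iv) hold. In that case the generators with the same samples as $A$ are exactly
\begin{equation}\label{eq:aliases}
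A+K,\qquad K\in\cZ,\quad e^{K\dt}=\id .
\end{equation}

(b) $A$ is identifiable if and only if (i)--(v) hold.

(c) If $\gamma\succ0$, then $A$ is identifiable among physical generators if and only if (i)--(iv) hold and no generator \eqref{eq:aliases} with $K\ne0$ is physical.
\end{result}

\begin{proof}
\emph{Sufficiency of (i)--(iv).} Let $A'$ have the same samples as $A$. By (i), (ii) and Lemma~\ref{lem:algebra}, there is a $T$ as in \eqref{eq:T}. By analyticity, $T\Phi_k(v)=\Phi'_k(v)T$ for all real $v$. Lemma~\ref{lem:zeno}, applied to both generators, gives $Te^{sN_k\dt}=e^{sN_k\dt}T$ for $s\ge0$. So $T$ commutes with every $N_k$, and (iii) applied to $T-\id$ gives $T=\id$.

Thus $\Phi'(u)=\Phi(u)$. This matrix commutes with both $A+N(u)$ and $A'+N(u)$, and hence with $K=A'-A$. By Lemma~\ref{lem:algebra}, $K\in\cZ$. By (iv), $K$ commutes with $A$, so $\Phi_0'=\Phi_0$ gives $e^{K\dt}=\id$. Conversely, any such $K$ commutes with $A$ and the $N_k$, and leaves every $\Phi(u)$ unchanged. A nonzero $K$ of this kind has norm at least $2\pi/\dt$, so $A$ is locally identifiable.

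\emph{Necessity of (i)--(iv).} If $X\in\g$ commutes with every $N_k$, then
\begin{equation}\label{eq:conj}
A_\epsilon=e^{\epsilon X}Ae^{-\epsilon X}
\end{equation}
lies in $\g$ and has the propagators $e^{\epsilon X}\Phi(u)e^{-\epsilon X}$. If $[X,A]\ne0$, then $A_\epsilon\ne A$ for small $\epsilon\ne0$. Also, as the $N_k$ are antisymmetric, they commute with the orthogonal projector onto any subspace that they all preserve.

Suppose that (i) fails. Let $P$ be the orthogonal projector onto $R^\perp$ and put $X=\Pi_0P$. Then $X\in\g$ commutes with the $N_k$. Every column of $B$ has last entry $1$, so $e\notin R^\perp$, and therefore $\ker X=R$. If $R$ is invariant under $A$, then $A+\epsilon X$ agrees with $A$ on $R$ and has the same samples. If it is not, then $[X,A]\ne0$. In that case the propagators of \eqref{eq:conj} agree with $\Phi(u)$ on $R$, because $R$ is invariant under $\Phi(u)$ and $e^{\epsilon X}$ is the identity on it. So $A_\epsilon$ has the same samples.

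Suppose that (ii) fails, and let $X$ be the orthogonal projector onto $U$. It commutes with the $N_k$, and it lies in $\g$ because $U\subset\ker C\subset V_0$. The samples depend only on the maps induced on $V/U$. If $U$ is invariant under $A$, then $A+\epsilon X$ induces the same maps as $A$. If it is not, then $[X,A]\neq0$, and the propagators of \eqref{eq:conj} induce the same maps as the $\Phi(u)$.

Suppose that (i) holds and that some $X\ne0$ violates (iii). Then $X\in\g$, since $e^\top$ is a row of $C$. From $e^{-\epsilon X}B=B$ and $Ce^{\epsilon X}=C$ we see that \eqref{eq:conj} has the same samples as $A$. If $X$ commuted with $A$, it would commute with $\cA$ and vanish on $R=V$. Hence $[X,A]\ne0$.

If (iv) fails, take $X\in\cZ$ with $[X,A]\ne0$. Then \eqref{eq:conj} has the same propagators as $A$. In all four cases there are generators arbitrarily close to $A$ with the same samples. This proves (a).

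\emph{Parts (b) and (c).} A matrix $K$ with $e^{K\dt}=\id$ is diagonalizable with imaginary eigenvalues. Under (v), only $K=0$ can therefore occur in \eqref{eq:aliases}. Conversely, let $Z\in\cZ$ have a nonreal eigenvalue with spectral projector $P$. Then
\begin{equation}\label{eq:K}
K=\frac{2\pi\im}{\dt}\,(P-\bar P)
\end{equation}
is a real polynomial in $Z$ without constant term. So $0\ne K\in\cZ$ and $e^{K\dt}=\id$. Together with (a), this proves (b). Part (c) follows from (a), because all generators near one with $\gamma\succ0$ are physical.
\end{proof}

Conditions (i)--(iv) are rank conditions and linear equations. Since \eqref{eq:K} has $\Tr K^2<0$, condition (v) is equivalent to positive semidefiniteness of the quadratic form $\Tr Z^2$ on $\cZ$. The case $m=0$ is included, so Result~\ref{res:main} also settles the autonomous problem. If $\gamma\succeq0$ is singular, (i)--(v) remain sufficient for identifiability among physical generators, but we do not claim that they are necessary.

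Condition (v) cannot be dropped. Take a qubit with $H_0=\omega\sigma_z/2$, amplitude damping and the control $\sigma_z$, prepared in $|+\rangle$ and measured by full tomography. The reachability matrix of Ref.~\cite{Parvaiz} has full rank, yet $\omega$ and $\omega+2\pi/\dt$ give the same samples for all pulses.

\subsection{The role of the measurement frame}\label{sec:frame}

Condition (iii) involves only the design of the experiment. Let $\cN$ be the unital algebra generated by the $N_k$. It is closed under transposition, so $V$ is completely reducible under it. The matrices $X$ in (iii) are the $\cN$-linear maps from $(\cN\Img B)^\perp$ to $(\cN\Img C^\top)^\perp$. By Schur's lemma, (iii) holds if and only if \emph{each isotypic component of $V$ lies in $\cN\Img B$ or in $\cN\Img C^\top$}. Different components may be fixed by different ends of the experiment.

For commuting controls this has a concrete meaning. Each joint eigenspace of the maps $[H_k,\cdot\,]$ must be spanned by the projections of the preparations, or by those of the observables and the identity. With a single control the zero eigenspace has dimension at least $D$. Hence no generator is identifiable without at least $D$ preparations or at least $D-1$ observables. If $H_1$ has a simple spectrum with distinct gaps, then one uniform superposition of its eigenvectors and one measurement in its eigenbasis satisfy (iii).

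\subsection{Irreducible systems}

We call the system \emph{irreducible} if the restrictions of $A,N_1,\dots,N_m$ to $V_0$ generate the algebra of all $n\times n$ matrices. Such systems have no exceptional sampling intervals.

\begin{result}[irreducible systems]\label{res:irr}
(a) For an irreducible system with variable-amplitude pulses and any $\dt>0$, the generator is identifiable if and only if (iii) holds, some observable is not a multiple of the identity, and some preparation is not annihilated by all of $A,N_1,\dots,N_m$.

(b) If $H_1\ne0$, then for each fixed $\gamma$ the system is irreducible for all $\theta$ outside a proper algebraic subset of $\R^n$.
\end{result}

\begin{proof}
(a) Let $\cB_0$ and $A_0$ be the restrictions of $\cB$ and $A$ to $V_0$. Conjugation by $e^{tA_0}$ is an automorphism of $\cB_0$, so it preserves the radical $\mathcal J$ of $\cB_0$. The subspace $\mathcal JV_0$ is therefore invariant under $A_0$ and the $N_k$. It is proper because $\mathcal J$ is nilpotent, so it is zero and $\cB_0$ is semisimple. Every derivation of a finite-dimensional semisimple real algebra is inner \cite{Pierce}. Thus $A_0=A_1+Y$, where $A_1\in\cB_0$ and $Y$ commutes with $\cB_0$. Then $Y$ commutes with $A_0$ and the $N_k$, so it is a scalar. Hence $A_0\in\cB_0$, and $\cB_0$ is the full matrix algebra.

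Below, $W$ ranges over the matrices $\ad_A^jN_k$, which all lie in $\g$. As $n\ge3$, no nonzero vector of $V_0$ is annihilated by every $W$.

An element $Z\in\cZ$ maps $V$ into $V_0$ and is a real scalar on $V_0$. This gives (v). If $Z$ vanishes on $V_0$, then $WZe=ZWe=0$ for all $W$, so $Ze=0$ and $Z=0$. For any $Z\in\cZ$ the commutator $[A,Z]$ lies in $\cZ$ and vanishes on $V_0$. This gives (iv).

The space $U$ is either $0$ or $V_0$, so (ii) holds exactly when some observable is nontrivial. Likewise, if (i) fails then $R\cap V_0=0$. For every preparation $b$ we then have $Wb=0$, and in particular $N_kb=0$. Also $WAb=AWb-[A,W]b=0$, so $Ab=0$. Conversely, if $A$ and all $N_k$ annihilate every preparation, they annihilate $R$, and so $R\ne V$. Now apply Result~\ref{res:main}(b).

(b) We use a standard construction \cite{Altafini}. As $H_1$ is not a scalar, all its off-diagonal entries are nonzero in a generic orthonormal basis. Let $H_*$ be traceless and diagonal in that basis, with a simple spectrum and distinct gaps. Polynomials in $\ad_{H_*}$ applied to $H_1$ produce every off-diagonal matrix unit, so $H_*$ and $H_1$ generate $\mathfrak{sl}(D,\mathbb C)$. The adjoint representation is irreducible, so by Burnside's theorem the system with $H_0=H_*$ and $\gamma=0$ is irreducible. Irreducibility is an open condition and is unchanged when $A$ is rescaled. It therefore holds for the given $\gamma$ and $H_0=sH_*$ with $s$ large. It is a rank condition polynomial in $\theta$, and the claim follows.
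\end{proof}

\subsection{Experiments that identify every generator}

We now ask for experiments that work with no prior knowledge of the generator. The first condition concerns the controls.
\begin{enumerate}
\item[(U1)] No nonzero antisymmetric matrix on $V_0$ commutes with all the $N_k$.
\end{enumerate}
The commutant of the $N_k$ on $V_0$ is closed under transposition. Under (U1) it consists of symmetric matrices, and so it is commutative. It is then spanned by mutually orthogonal projectors $\Pi_\mu$ with sum $\Pi_0$. The second condition concerns these blocks.
\begin{enumerate}
\item[(U2)] $\Pi_\mu B\ne0$ and $C\Pi_\mu\ne0$ for every $\mu$.
\end{enumerate}

\begin{result}[universal experiments]\label{res:univ}
(a) For variable-amplitude pulses the following are equivalent: (U1) and (U2) hold; every $A\in\g$ is identifiable at every $\dt$; for some $\dt$, any two distinct physical generators have different samples.

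(b) Suppose that (U1) and (U2) hold with one preparation and one observable. Fix any $\dt>0$, $\alpha>0$ and $L\ge2D^4$. For almost every choice of $2r+1$ pulse sequences in $([0,\alpha]^m)^L$, the $2r+1$ expectation values at time $L\dt$ define an injective map on all of $\g$. No set of fewer than $r$ expectation values is injective on the physical generators.
\end{result}

\begin{proof}
Assume (U1) and (U2). No nonzero traceless Hermitian $Q$ commutes with all the $H_k$, since $-\im[Q,\cdot\,]$ would violate (U1). So the commutant $\cC$ of the $N_k$ on $V$ is spanned by the $\Pi_\mu$ and $ee^\top$. It is commutative and consists of symmetric matrices. Every $\cN$-invariant subspace has its orthogonal projector in $\cC$, and is thus a sum of blocks. By (U2), the only such subspace containing $\Img B$ is $V$, and the only one contained in $\ker C$ is zero.

Let $A$ and $A'$ have the same samples at the single time $\tau=L\dt$, where $L\ge2D^4$, for all pulse sequences. We show that $A'=A$. Put $\hat A=A\oplus A'$ and $\hat N_k=N_k\oplus N_k$, and let $\hat\cB$ and $\hat\cA$ be the algebras \eqref{eq:algebras} of this system. They are block diagonal, so $\dim\hat\cA\le2D^4$. Let $\hat R$ be the span of the vectors $\hat W(b,b)$, with $\hat W\in\hat\cB$ and $b$ a preparation. By Lemma~\ref{lem:algebra},
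\begin{equation}
C(w-w')=0\qquad\text{for all }(w,w')\in e^{\tau\hat A}\hat R .
\end{equation}
Both $\hat R$ and $e^{\tau\hat A}\hat R$ are invariant under $\hat\cB$. The differences $w-w'$ therefore form an $\cN$-invariant subspace of $\ker C$, and they vanish. So $e^{\tau\hat A}\hat R$ is contained in the diagonal $\{(w,w):w\in V\}$. On the other hand $\hat R$ contains the diagonal, because $\cN\Img B=V$. By dimension both spaces equal the diagonal, which is thus invariant under $\hat\cB$ and $e^{\tau\hat A}$. This means that
\begin{equation}
\ad_A^jN_k=\ad_{A'}^jN_k\quad(j\ge0),\qquad e^{\tau A}=e^{\tau A'} .
\end{equation}
Put $K=A'-A$. The case $j=1$ gives $K\in\cC$. The case $j=2$ then gives $[K,[A,N_k]]=0$, so $Q=[K,A]$ lies in $\cC$ by the Jacobi identity. Now $\Tr Q^2=\Tr([Q,K]A)=0$ and $Q$ is symmetric, so $Q=0$. Hence $e^{\tau K}=\id$. As $K$ is symmetric, $K=0$.

This shows that the first statement in (a) implies the second, and the second clearly implies the third. To close the cycle, consider the depolarizing generator $A=-\eta\Pi_0$, for which $\gamma=(\eta/D)\id$ with $\eta>0$. If (U1) fails, apply \eqref{eq:K} to a nonzero antisymmetric $Z$ that commutes with the $N_k$ and is extended by $Ze=0$. Then $A+K$ has the same propagators as $A$, and it is physical when $\eta$ is large. If (U1) holds and (U2) fails for $\mu$, then $A+\epsilon\Pi_\mu$ is physical for small $\epsilon$. It has the same samples as $A$, because $\Pi_\mu$ commutes with all propagators and is annihilated by $B$ or by $C$.

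For (b), the difference of the two expectation values at time $\tau$ is an analytic function of $(A,A')$ and of the pulse sequence. We have shown that it does not vanish identically in the pulse sequence when $A\ne A'$. Sontag's theorem on generic experiments \cite{Sontag2002}, in the form given in Appendix~\ref{ap:generic}, applies to this $2r$-dimensional set of pairs and gives injectivity. Finally, by invariance of domain there is no continuous injection of the open set $\{\gamma\succ0\}\subset\g$ into a Euclidean space of dimension less than $r$.
\end{proof}

If the controls generate $\mathfrak{su}(D)$, there is a single block. Any state other than $\id/D$ and any nontrivial observable then identify every generator.

Entangling controls are not needed. On $q$ qubits with the controls $\sigma_x^k$ and $\sigma_y^k$, the blocks are spanned by the Pauli strings with a given nonempty support $S$. Each block is a tensor product of vector representations of $\mathfrak{su}(2)$, so it is absolutely irreducible, and different blocks are inequivalent. Thus (U1) holds. The projector
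\begin{equation}
|0\cdots0\rangle\langle0\cdots0|=2^{-q}\sum_S\prod_{k\in S}\sigma_z^k
\end{equation}
has a component in every block, so it satisfies (U2) both as the state and as the observable. Hence $2(16^q-4^q)+1$ return probabilities determine every $q$-qubit generator, however slow the clock and however weak the drives.

\subsection{Pulses of fixed amplitude}\label{sec:fixed}

We now allow only finitely many settings, with at most one control on at a time. Its amplitude is $\alpha$ for \emph{on--off} pulses and $\pm\alpha$ for \emph{three-level} pulses, where $\alpha>0$. We call $\dt$ \emph{nonresonant} if, for each of these settings $u$ including $u=0$, no two eigenvalues of $A+N(u)$ differ by a nonzero integer multiple of $2\pi\im/\dt$. This restricts only the true generator, and for given $A$ and $\alpha$ it excludes a discrete set of intervals.

At a nonresonant interval, $A+N(u)$ is a polynomial in $\Phi(u)$, since it is the value at $\Phi(u)$ of a branch of the logarithm defined near the spectrum \cite{Higham}. The available propagators therefore generate $\cA$, and $\cA=\mathrm{alg}(A,N_1,\dots,N_m)$. Conditions (i) and (ii) become the usual bilinear rank conditions, and (iv) holds automatically.

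\begin{result}[fixed amplitudes]\label{res:fixed}
At a nonresonant $\dt$, all conclusions of Result~\ref{res:main} hold in each of the following cases.

(a) The pulses are on--off, and $C$ has full column rank or $B$ has full row rank.

(b) The pulses are three-level with $\alpha\dt\|N_k\|_F<\pi$ for all $k$, and $B$ and $C$ are arbitrary.

Moreover:

(c) Let the pulses be on--off and $B$ and $C$ arbitrary. Suppose that $|\mathrm{Im}\,\lambda|<\pi/\dt$ for all eigenvalues $\lambda$ of $A+N(u)$ in every setting, and admit only competitors with the same property. Then $A$ is identifiable if and only if (i)--(iii) hold.
\end{result}

\begin{proof}
The competitors constructed in the proof of Result~\ref{res:main} have the same samples for all settings in $\R^m$, so necessity carries over. In (c) they satisfy the strict eigenvalue bound when $\epsilon$ is small. The proof of sufficiency used variable amplitudes twice: to generate $\cA$, which nonresonance now ensures, and to show that the matrix $T$ of \eqref{eq:T} commutes with the $N_k$.

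In case (a), \eqref{eq:T} gives $T=\id$ directly. In case (c), principal logarithms give $T(A+N(u))=(A'+N(u))T$ for every setting. So $T$ commutes with the $N_k$, condition (iii) gives $T=\id$, and $A'=A$.

In case (b), fix $k$ and put $E=T^{-1}N_kT-N_k$ and
\begin{equation}
K(s)=T^{-1}(A'+sN_k)T-(A+sN_k)=K(0)+sE .
\end{equation}
For $s\in\{0,\pm\alpha\}$, the matrix $T^{-1}(A'+sN_k)T$ commutes with $\Phi_k(s)$, and hence with $A+sN_k$, which is a polynomial in $\Phi_k(s)$. For these three values,
\begin{equation}\label{eq:three}
[K(s),A+sN_k]=0,\qquad e^{K(s)\dt}=\id .
\end{equation}
The commutator is quadratic in $s$, so its leading coefficient $[E,N_k]$ vanishes. Thus $N_k$ and $T^{-1}N_kT$ are simultaneously diagonalizable, with the same imaginary spectrum. It follows that $E$ is diagonalizable with imaginary eigenvalues and that $|\Tr E^2|\le4\|N_k\|_F^2$.

By \eqref{eq:three}, the eigenvalues of the real matrix $K(s)$ are integer multiples of $2\pi\im/\dt$, and the nonzero ones occur in opposite pairs. So $\Tr K(s)^2\in(8\pi^2/\dt^2)\mathbb Z$. The second difference over $s=0,\pm\alpha$ equals $2\alpha^2\Tr E^2$, and therefore
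\begin{equation}
\alpha^2\dt^2\,\Tr E^2\in4\pi^2\mathbb Z .
\end{equation}
The left side has modulus less than $4\pi^2$. Hence $\Tr E^2=0$, and $E=0$.
\end{proof}

With full tomography, (ii) and (iii) hold automatically, and part (c) reduces to the criterion of Ref.~\cite{Parvaiz}. Part (c) thus extends that criterion to partial observations, part (a) removes its frequency bound for the same experiment, and part (b) does both. The inequality in (b) involves only the known controls, since $\|N_k\|_F^2=2D\Tr H_k^2$.

\section{Example: a driven two-qubit system}\label{sec:example}

The model of Refs.~\cite{ZS,Parvaiz} has the drift Hamiltonian
\begin{equation}\label{eq:model}
H_0=\frac{\omega_1}{2}\sigma_z^1+\frac{\omega_2}{2}\sigma_z^2+\frac{\delta}{2}\big(\sigma_x^1\sigma_x^2+\sigma_y^1\sigma_y^2\big),
\end{equation}
together with decay, excitation and dephasing of each qubit. In Ref.~\cite{Parvaiz} it is prepared in $|00\rangle$, driven by $H_k=\sigma_x^k$, and identified from all 15 Pauli expectation values sampled below the aliasing limit.

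Appendix~\ref{ap:example} shows that this system is irreducible whenever $\omega_1\omega_2\delta\ne0$, whatever the rates. The state $|00\rangle$ is not stationary under the controls. By Result~\ref{res:irr}, identifiability with nontrivial observables is then decided by (iii) alone.

The joint zero eigenspace of the controls is spanned by $\id$, $\sigma_x^1$, $\sigma_x^2$ and $\sigma_x^1\sigma_x^2$. One preparation cannot span it, so at least three observables are needed. Three are enough, namely
\begin{equation}
O_1=\sigma_x^1+\sigma_z^1,\qquad O_2=\sigma_x^2+\sigma_z^2,\qquad O_1O_2 .
\end{equation}
Indeed, on one qubit the projections of $\id$ and $\sigma_x+\sigma_z$ span each eigenspace of $[\sigma_x,\cdot\,]$, and the joint eigenspaces are tensor products of these.

The three observables come from one product measurement along a tilted axis. With variable-amplitude pulses, this single basis determines all 240 real parameters at every sampling interval, without using the sparsity of the model. Readout in the computational basis violates (iii), so with these controls and this preparation no generator is identifiable from it. Finally, Result~\ref{res:fixed}(a) shows that the experiment of Ref.~\cite{Parvaiz} itself identifies the model for all $\dt$ outside a discrete set.

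\section{Algorithms and Numerical Stability}\label{sec:stability}

Suppose that the propagators have been measured. They satisfy
\begin{equation}\label{eq:linear}
[A+N(u),\Phi(u)]=0,\qquad \Tr A=\frac{\log\det\Phi(u)}{\dt},
\end{equation}
and these equations are linear in $A$. The use of conservation laws as linear equations for a generator is familiar from Hamiltonian tomography \cite{LZH}. For an irreducible system, with any settings whose propagators generate $\cA$, the solution in $\g$ is unique. Indeed, the difference of two solutions lies in $\cZ$ and has zero trace, so it vanishes on $V_0$, and it is zero by the proof of Result~\ref{res:irr}. No branch of a matrix logarithm has to be chosen.

With strong pulses, the same equations give an error bound that is uniform in the generator, resonant or not.

\begin{result}[stability]\label{res:stab}
Let the controls generate $\mathfrak{su}(D)$. There are constants $c_1,c_2$, depending only on the controls, with the following property. Given $\Lambda$, $\Gamma$ and $\dt$, put $\kappa=e^{\Gamma\dt}$ and
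\begin{equation}
v=\frac{c_1\kappa^2(1+\Lambda\dt)^2}{\dt},\qquad s=\frac{1}{\dt\max_k\|N_k\|}.
\end{equation}
Let $A,A'\in\g$ have norms at most $\Lambda$ and symmetric parts of norm at most $\Gamma$. If $\|\Phi_k(w)-\Phi'_k(w)\|\le\varepsilon$ for all $k$ and $w\in\{v,v+s\}$, then
\begin{equation}
\|A'-A\|\,\dt\le c_2\,\kappa^5(1+\Lambda\dt)^2\,\varepsilon .
\end{equation}
\end{result}

\begin{proof}
Put $K=A'-A$ and $g_k=e^{sN_k\dt}$. Since $\|sN_k\dt\|\le1<\pi$, the $g_k$ have the same commutant as the $N_k$. Its intersection with $\g$ is $\R\Pi_0$, and $\Tr\Pi_0\ne0$. By equivalence of norms there is a $c_3$, depending only on the controls, with
\begin{equation}\label{eq:norm}
\|K\|\le c_3\big(|\Tr K|+\max_k\|[K,g_k]\|\big).
\end{equation}
Let $\tilde g_k=\Phi_k(v)^{-1}\Phi_k(v+s)$. By Lemma~\ref{lem:zeno}, $\|\tilde g_k-g_k\|\le c/c_1$. We choose $c_1$ so that this is at most $1/(4c_3)$. Then \eqref{eq:norm} holds with $\tilde g_k$ in place of $g_k$ and $2c_3$ in place of $c_3$.

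All propagators and their inverses have norm at most $\kappa$. Expanding the commutator gives
\begin{equation}
\|[K,\tilde g_k]\|\le2\kappa^3\max_w\|[K,\Phi_k(w)]\| .
\end{equation}
By \eqref{eq:linear} for both generators,
\begin{equation}
[K,\Phi_k(w)]=[A'+wN_k,\ \Phi_k(w)-\Phi'_k(w)] .
\end{equation}
Its norm is at most $2(\Lambda+w\|N_k\|)\varepsilon$, which is bounded by a constant times $\kappa^2(1+\Lambda\dt)^2\varepsilon/\dt$. Finally, $e^{\dt\Tr K}=\det(\Phi_k(v)^{-1}\Phi'_k(v))\le(1+\kappa\varepsilon)^{n+1}$, and the same bound holds with $A$ and $A'$ exchanged. So $|\Tr K|\dt\le(n+1)\kappa\varepsilon$. Inserting these estimates proves the claim.
\end{proof}

The symmetric part of $A$ depends only on $\gamma$. At fixed dissipation per interval, the cost of a Hamiltonian far above the aliasing limit is therefore at most quadratic in $\Lambda\dt$, both in the pulse amplitude and in the amplification of errors.

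\section{Conclusion}\label{sec:conclusion}

For pulses of variable amplitude and known preparations and measurements, we have determined exactly when noise-free sampled data identify a generator with Hermitian Kossakowski matrix. Neither full tomography nor a frequency bound is required. For a reachable and observable sampled system, the only obstructions are a frame left free by the design and certain symmetries of the sampled dynamics. Two local drives per qubit, one product state and one projector remove all obstructions for every generator.

Some questions are not settled here. For an individual generator with singular $\gamma$, positivity may restore identifiability when our conditions fail. We have no exact criterion for on--off pulses with partial observations and no frequency bound. Our error bound requires strong pulses and measured propagators, so the number of shots needed with weak pulses and a single observable remains open.

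\appendix

\section{Proof of the strong-pulse estimate}\label{ap:zeno}

Write $N=N_k$. The matrix $A(\tau)=e^{-\tau N}Ae^{\tau N}$ is a trigonometric polynomial in $\tau$. Its mean $\bar A$ commutes with $N$, and $A(\tau)-\bar A=G'(\tau)$ for a trigonometric polynomial $G$ that depends linearly on $A$. Hence $\|G(\tau)\|\le c_0\Lambda$, with $c_0$ depending only on $N$. Both $A(\tau)$ and $\bar A$ inherit the bounds $\Lambda$ and $\Gamma$.

The matrix $Y_v(t)=e^{-vNt}e^{(A+vN)t}$ solves $\dot Y_v=A(vt)Y_v$. The norms of $Y_v(t)$, of its inverse and of $e^{\bar At}$ are at most $e^{\Gamma t}$ for $t\ge0$. Variation of constants and an integration by parts give
\begin{align}
&Y_v(\dt)-e^{\bar A\dt}=\int_0^{\dt}e^{\bar A(\dt-t)}G'(vt)Y_v\,dt\nonumber\\
&\quad=\frac1v\Big[e^{\bar A(\dt-t)}G(vt)Y_v\Big]_0^{\dt}\\
&\qquad+\frac1v\int_0^{\dt}e^{\bar A(\dt-t)}\big(\bar AG(vt)-G(vt)A(vt)\big)Y_v\,dt .\nonumber
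\end{align}
The norm of the right side is at most $2c_0\kappa\Lambda(1+\Lambda\dt)/v$. With $g=e^{sN\dt}$ and all $Y$ evaluated at $\dt$,
\begin{equation}
\Phi_k(v)^{-1}\Phi_k(v+s)-g=Y_v^{-1}\big(gY_{v+s}-Y_vg\big).
\end{equation}
Since $g$ is orthogonal and commutes with $e^{\bar A\dt}$, we obtain \eqref{eq:zeno} with $c=4c_0$.

\section{Generic experiments}\label{ap:generic}

The following form of Sontag's theorem \cite{Sontag2002} is included for completeness. Let $\Xi\subset\R^d$ be open, let $\Omega\subset\R^p$ be an open box, and let $f$ be real analytic on $\Xi\times\Omega$. Suppose that $f(\xi,\cdot\,)\not\equiv0$ for every $\xi$. Then for almost every $(\omega^{(1)},\dots,\omega^{(d+1)})\in\Omega^{d+1}$, no $\xi$ satisfies $f(\xi,\omega^{(i)})=0$ for all $i$.

At a zero $(\xi,\omega)$, some derivative of $f$ with respect to $\omega$ is nonzero. Taking one of least order shows that the zero lies in one of the countably many sets
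\begin{equation}
\{\partial_\omega^\beta f=0,\ \partial_{\omega_j}\partial_\omega^\beta f\ne0\}.
\end{equation}
Choose one such set for each $i$, and require $(\xi,\omega^{(i)})$ to lie in it. The $d+1$ equations have independent gradients, because each has a nonzero derivative in its own variable $\omega^{(i)}$ and does not involve the others. They define a manifold of dimension $(d+1)p-1$, whose projection to $\Omega^{d+1}$ has measure zero. A countable union of such projections also has measure zero.

\section{Irreducibility of the two-qubit model}\label{ap:example}

Write $I,X,Y,Z$ for the single-qubit Pauli matrices and put $\tau_\pm=Y\pm\im Z$. Under $\frac12[X,\cdot\,]$, the matrices $I$ and $X$ have weight $0$ and $\tau_\pm$ have weights $\pm1$. Let $\mathcal M$ be a nonzero complex space of traceless matrices that is invariant under the drift and the controls. By Burnside's theorem, it suffices to show that $\mathcal M$ contains all traceless matrices.

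The space $\mathcal M$ is spanned by joint weight vectors, and so it is invariant under each weight component of the drift. The dissipator of qubit $k$ maps $I$ to $\beta_kZ$ for some real $\beta_k$, and rescales each of $X$, $Y$ and $Z$. The rescalings commute with conjugation by $X$ and so have even weights. By \eqref{eq:model}, the components of weights $(\pm1,\pm1)$ therefore add up to a nonzero multiple of $J=[Y\otimes Y,\cdot\,]$. Those of weights $(\pm1,0)$ add up to the map $G_1$ that acts on the first qubit by
\begin{equation}
I\mapsto\beta_1Z,\quad X\mapsto\omega_1Y,\quad Y\mapsto-\omega_1X,\quad Z\mapsto0 .
\end{equation}
The map $G_2$ on the second qubit is obtained in the same way.

Let $\mathcal P$ be the span of the nine products $\sigma\otimes\sigma'$ with $\sigma,\sigma'\in\{X,Y,Z\}$. On $\mathcal P$, the maps $G_k$ and the controls generate independent rotations of the two qubits, which act irreducibly. Moreover $J(X\otimes Y)\propto Z\otimes I$ and $J(Z\otimes Y)\propto X\otimes I$. The control gives $Y\otimes I$, and the same holds for the second qubit. So it is enough to show that $\mathcal M\cap\mathcal P\ne0$.

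Suppose that $\mathcal M\cap\mathcal P=0$, and take a nonzero weight vector in $\mathcal M$. Its weight is not $(\pm1,\pm1)$, since such vectors lie in $\mathcal P$. If it is $\tau_\pm\otimes(aI+bX)$, then $G_2$ maps it to $\tau_\pm\otimes(a\beta_2Z+b\omega_2Y)\in\mathcal P$, which forces $b=0$. But $J(\tau_\pm\otimes I)$ is a nonzero multiple of $X\otimes Y\in\mathcal P$, a contradiction. The weights $(0,\pm1)$ are excluded in the same way. If the vector is $aX\otimes I+bI\otimes X+cX\otimes X$, then $J$ maps it to a nonzero constant times $aZ\otimes Y+bY\otimes Z\in\mathcal P$. So $a=b=0$ and the vector itself lies in $\mathcal P$, again a contradiction.

\begin{thebibliography}{99}
\bibitem{GKS} V. Gorini, A. Kossakowski, and E. C. G. Sudarshan, J. Math. Phys. \textbf{17}, 821 (1976).
\bibitem{Lindblad} G. Lindblad, Commun. Math. Phys. \textbf{48}, 119 (1976).
\bibitem{Isidori} A. Isidori, IEEE Trans. Autom. Control \textbf{18}, 626 (1973).
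\bibitem{Culver} W. J. Culver, Proc. Amer. Math. Soc. \textbf{17}, 1146 (1966).
\bibitem{KHN} R. E. Kalman, Y. C. Ho, and K. S. Narendra, Contrib. Differential Equations \textbf{1}, 189 (1963).
\bibitem{Sontag1986} E. D. Sontag, An eigenvalue condition for sampled weak controllability of bilinear systems, Syst. Control Lett. \textbf{7}, 313 (1986).
\bibitem{Ding} F. Ding, L. Qiu, and T. Chen, Automatica \textbf{45}, 324 (2009).
\bibitem{SWM} E. D. Sontag, Y. Wang, and A. Megretski, IEEE Trans. Autom. Control \textbf{54}, 195 (2009); arXiv:math/0610633.
\bibitem{BY12} D. Burgarth and K. Yuasa, Phys. Rev. Lett. \textbf{108}, 080502 (2012).
\bibitem{BY14} D. Burgarth and K. Yuasa, Identifiability of open quantum systems, arXiv:1401.5240 (2014).
\bibitem{Leghtas} Z. Leghtas, G. Turinici, H. Rabitz, and P. Rouchon, Hamiltonian identification through enhanced observability utilizing quantum control, arXiv:1102.2717 (2011).
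\bibitem{FST} S. T. Flammia, S. D. Sinha, and Y. Tong, Gauge freedom and efficient algorithms for Lindbladian learning, arXiv:2609.35265 (2026).
\bibitem{XLC} Z. Xu, G. Liu, and S. Chen, SPAM-robust learnability of quantum dynamics, arXiv:2611.05561 (2026).
\bibitem{Ivashkov} P. Ivashkov, N. Romanov, W. Gong, A. Gu, H.-Y. Hu, and S. F. Yelin, Ansatz-free learning of Lindbladian dynamics in situ, arXiv:2603.05492 (2026).
\bibitem{ChenYu} Z. Chen and Z. Yu, Learning arbitrary Lindbladians from time evolution, arXiv:2607.28610 (2026).
\bibitem{Brahmachari} S. Brahmachari, S. Zhu, I. Marvian, and Y. Tong, Learning Hamiltonians in the Heisenberg limit with static single-qubit fields, arXiv:2601.10380 (2026).
\bibitem{Shin} M. Shin, J. Lee, and C. Oh, Heisenberg-limited Hamiltonian learning without short-time control, arXiv:2604.27838 (2026).
\bibitem{Parvaiz} W. Parvaiz, J. Aspman, A. Wodecki, G. Korpas, and J. Mare\v{c}ek, Identifiability of autonomous and controlled open quantum systems, arXiv:2501.05270 (2025).
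\bibitem{PMI} W. Parvaiz, A. Wodecki, G. Korpas, and J. Mare\v{c}ek, Polynomial matrix inequalities for the identification of Markovian open quantum systems, arXiv:2612.00808 (2026).
\bibitem{BFGY} D. Burgarth, P. Facchi, G. Gramegna, and K. Yuasa, Quantum \textbf{6}, 737 (2022).
\bibitem{SJ} H. J. Sussmann and V. Jurdjevic, J. Differential Equations \textbf{12}, 95 (1972).
\bibitem{Pierce} R. S. Pierce, \emph{Associative Algebras} (Springer, 1982).
\bibitem{Altafini} C. Altafini, J. Math. Phys. \textbf{43}, 2051 (2002).
\bibitem{Sontag2002} E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, J. Nonlinear Sci. \textbf{12}, 553 (2002).
\bibitem{Higham} N. J. Higham, \emph{Functions of Matrices} (SIAM, 2008).
\bibitem{ZS} J. Zhang and M. Sarovar, Phys. Rev. A \textbf{91}, 052121 (2015).
\bibitem{LZH} Z. Li, L. Zou, and T. H. Hsieh, Phys. Rev. Lett. \textbf{124}, 160502 (2020).
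\end{thebibliography}

\end{document}
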